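\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Condition}{Condition}
\newcommand{\T}{^{\rm T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf $\bullet$ #1}\par\nopagebreak\smallskip}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the oracle inequalities\\[2mm]
for sparse signal extraction regression}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper concerns the signal extraction estimator of Luo and Qi for
high-dimensional regression with many responses. Its components maximize
a penalized Rayleigh quotient under successive orthogonality
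constraints. We give a short, self-contained proof of its oracle
inequalities. We compare the $k$-th estimate with a feasible vector in
the span of the first $k$ true components. This vector exists by a
dimension count, vanishes outside the true support, and carries at least
as much signal as the $k$-th component. One Lasso-type inequality then
covers every component, and the earlier estimates enter it through a
single number. We recover the original theorem in full, improve its
explicit constants, and remove one of its assumptions for the higher
order components.
\end{abstract}

\noindent{\bf Keywords:} multivariate regression; signal extraction;
penalized Rayleigh quotient; min--max principle; oracle inequalities.

\section{Introduction}

We study linear regression with a vector response and a coefficient
matrix that has low rank and few nonzero rows. \citet{CH} and
\citet{BSW} estimate such a matrix by penalized least squares.
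\citet{LQ} target the singular value decomposition of the regression
function, and estimate its components in turn from penalized generalized
eigenvalue problems. Their main result, Theorem~3.3, bounds the error of
each component at the rates of the Lasso. (Theorem numbers and remarks
on their proof refer to the arXiv version of August 2015.) The same
decomposition has since been estimated by sparse eigenvector algorithms
\citep{SEED}, by penalized rank-one fits to residuals \citep{CDXZ}, and
by Lasso regressions of estimated factors \citep{SESS}. \citet{LQ26}
treat functional predictors. These papers analyze other estimators, and
the original proof is the only proof of Theorem~3.3 known to us.

That proof uses nine lemmas. It treats the first component separately
and then carries four inequalities through an induction. The difficulty
is that the true component $\alpha_k$ need not satisfy the constraints
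of the $k$-th problem, since they involve the estimates
$\ha_1,\dots,\ha_{k-1}$. Luo and Qi make it feasible by subtracting a
combination of these estimates. The resulting vector need not vanish
outside the true support, so the correction has to be controlled in the
signal, the noise and the penalty. An additional assumption is used to
bound its $l_1$ norm.

We choose a feasible vector in the span of the \emph{true} components
$\alpha_1,\dots,\alpha_k$ instead. This space has dimension $k$ and
there are only $k-1$ linear constraints. The vector has the right
support and loses no signal, so the first and the higher order
components can be handled by the same argument. The induction becomes a
linear recursion for one number, and the additional assumption is no
longer needed.

The tools are classical. The dimension count comes from the proof of
the Courant--Fischer theorem \citep[Section~4.2]{HJ}, and we turn a
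ratio into a difference as in \citet{Din}. The cone argument is that of
\citet{BRT}, written with the difference of $l_1$ norms used by
\citet{DHL}. The eigenvalue gap is used as in the curvature lemma of
\citet{VL}. The comparison of objective values, the Gaussian bound in
Lemma~\ref{lem:noise}, and versions of the gap and penalty inequalities
below are already in \citet{LQ}. Our contribution is the choice of
comparison vector for this estimator and the single argument that it
permits. The only result we quote without proof is the Gaussian
concentration inequality.

Section~2 recalls the model and the decomposition. Section~3 defines the
estimates and states the results, and Section~4 comments on their scope.
The theorems are proved in Appendix~A and two short lemmas in
Appendix~B.

\section{The signal extraction decomposition}

Let
\[
Y=X\cB+\varepsilon,
\]
where $X$ is a fixed $n\times p$ matrix with centered columns
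$X_1,\dots,X_p$, the $p\times q$ matrix $\cB$ is nonzero, and
$\varepsilon$ has rows $\varepsilon_1\T,\dots,\varepsilon_n\T$. Put
$Z=X/\sqrt n$ and $S=Z\T Z$, and take a singular value decomposition
\[
Z\cB=\sum_{k=1}^K\sqrt{\mu_k}\,\gamma_ku_k\T,
\qquad \mu_1\ge\dots\ge\mu_K>\mu_{K+1}=0 .
\]
Here $\mu_k$ is the eigenvalue denoted $\mu_k(\Xi)$ by \citet{LQ}. The
quantities to be estimated are
\begin{equation}\label{eq:target}
\alpha_k=\cB u_k/\sqrt{\mu_k},\qquad
w_k=\sqrt{\mu_k}\,u_k=\cB\T Z\T\gamma_k,\qquad
\cB_k=\sum_{j\le k}\alpha_jw_j\T .
\end{equation}
Let $J$ index the nonzero rows of $\cB$, and let $s=|J|$. Then
$Z\alpha_k=\gamma_k$, and all the $\alpha_k$ are supported on the same
set $J$.

\section{Sparse estimates and their oracle inequalities}

\subsection{Sparse estimates}

Let $\widehat B=X\T YY\T X/n^2$; centering $Y$ would not change this
matrix. Write $\|x\|_\lambda^2=(1-\lambda)\|x\|_2^2+\lambda\|x\|_1^2$.
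For $k=1,\dots,K$ in turn, $\ha_k$ is any solution of
\begin{equation}\label{eq:problem}
\max_{\alpha}\
\frac{\alpha\T\widehat B\alpha}
{\alpha\T S\alpha+\tau^{(k)}\|\alpha\|_{\lambda^{(k)}}^2}
\quad\text{subject to}\quad
\alpha\T S\alpha=1,\quad \ha_j\T S\alpha=0\ \ (j<k).
\end{equation}
The remaining estimates are
\[
\hg_k=Z\ha_k,\qquad \hw_k=Y\T X\ha_k/n,\qquad
\widehat\cB_k=\sum_{j\le k}\ha_j\hw_j\T .
\]
Problem \eqref{eq:problem} does not determine the sign of $\ha_k$. As in
the original proof, we choose it so that $\gamma_k\T\hg_k\ge0$. This has
no effect on $\widehat\cB_k$.

\subsection{Oracle inequalities}

We work under the three conditions of \citet{LQ}.

\begin{Condition}\label{c:re}
There are $c>1$ and $\kappa>0$ such that
$\|Zx\|_2\ge\kappa\|x_{J_0}\|_2$ whenever $|J_0|\le s$ and
$\|x_{J_0^c}\|_1\le c\|x_{J_0}\|_1$.
\end{Condition}

Set $R=\sqrt s/\kappa$. We use Condition~\ref{c:re} only through its
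consequence
\begin{equation}\label{eq:re}
\|x_{J^c}\|_1\le c\|x_J\|_1
\quad\Longrightarrow\quad \|x_J\|_1\le R\|Zx\|_2 .
\end{equation}
In particular $\|\alpha_k\|_1\le R$. Also $\cB_K=\cB$, because the
columns of $\cB_K-\cB$ are supported on $J$ and annihilated by $Z$.

\begin{Condition}\label{c:noise}
The $\varepsilon_i$ are independent copies of a centered Gaussian
vector. We write $M_\varepsilon$ for the median of
$\|\varepsilon_1\|_2$, and
$\sigma^2=\sup_{\|u\|_2=1}E(u\T\varepsilon_1)^2>0$.
\end{Condition}

\begin{Condition}\label{c:gap}
The matrix $S$ has unit diagonal. For some $c_2,c_3>0$, we have
$\mu_k-\mu_{k+1}\ge c_2\mu_k$ for $1\le k\le K$, and $\mu_1\le c_3\mu_K$.
\end{Condition}

The gap inequality for $k=K$ just records that $c_2\le1$. We assume
$p\ge2$, as the probability bound below is vacuous for $p=1$. Define
\[
\varpi=\sqrt{\frac{\log p}{n}},\qquad
C_0=2\max\Big\{\frac{M_\varepsilon}{\sqrt{\log2}},\,2\sigma\Big\},\qquad
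\zeta=\frac{C_0\varpi}{\sqrt{\mu_1}} .
\]
The $l_2$ and $l_1$ rates are then, respectively,
\[
\eta=\zeta R=C_0\kappa^{-1}\mu_1^{-1/2}\varpi\sqrt s
\qquad\text{and}\qquad
\eta R=C_0\kappa^{-2}\mu_1^{-1/2}\varpi s .
\]

\begin{Theorem}\label{th:main}
Let Conditions \ref{c:re}--\ref{c:gap} hold, and let
$\mu_1\ge\hbar^2C_0^2\varpi^2s/\kappa^2$, that is, $\eta\le1/\hbar$. For
positive numbers $A^{(k)}$ and $\delta_0$, let
\[
\tau^{(k)}=\frac{A^{(k)}\zeta}{\|\alpha_1\|_1},\qquad
c^{-1}+\delta_0<\lambda^{(k)}\le1 .
\]
The following statements hold on an event $\Omega$ that does not depend
on the tuning parameters and has probability at least
$1-e^{M_\varepsilon^2/2\sigma^2}p^{1-C_0^2/4\sigma^2}$.
\begin{itemize}
\item[(a).] If $\min\{A^{(1)},\hbar\}\ge80/(\delta_0c_2)$, then
$\|\ha_1\|_1\le\sqrt c\,\|\alpha_1\|_1\le\sqrt c\,R$ and
\[
\|\hg_1-\gamma_1\|_2\le8c_2^{-1}A^{(1)}\eta,\qquad
\|\ha_1-\alpha_1\|_1\le8(1+c)c_2^{-1}A^{(1)}\eta R .
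\]
\item[(b).] Suppose also that
$\max_j\|\alpha_j\|_1\le c_4\min_j\|\alpha_j\|_1$. Put
$A^L=160c_3c_4/(\delta_0c_2)$ and fix any $A^U>A^L$. There are $\hbar_0$
and $D$, depending only on $c,c_2,c_3,c_4$ and $A^U$, with the following
property for every $k\le K$. If $\hbar\ge\hbar_0$, $A^{(k)}\ge A^L$, and
$A^L\le A^{(j)}\le A^U$ for $j<k$, then
\[
\|\ha_k\|_1\le\sqrt{2c}\,R,\qquad
\|\hg_k-\gamma_k\|_2\le DA^{(k)}\eta,\qquad
\|\ha_k-\alpha_k\|_1\le DA^{(k)}\eta R .
\]
\end{itemize}
\end{Theorem}

With $A^U=2A^L$, this contains Theorem~3.3 of \citet{LQ}. Their part (a)
has $\sqrt{6c}$ in place of $\sqrt c$ and $4(1+\sqrt{6c})$ in place of
$8$, and their bound on the failure probability is twice ours. Their
part (b) also assumes $\eta R\le c_5\|\alpha_1\|_1$. When
$\|\alpha_1\|_1$, $\kappa$, $\mu_1$ and $C_0$ are of order one, that
assumption requires $n\gtrsim s^2\log p$, whereas Theorem~\ref{th:main}
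needs only $n\gtrsim s\log p$.

The bounds for the loadings and the coefficient matrix, which form their
Theorem~3.5, follow in a few lines.

\begin{Theorem}\label{th:coef}
Let the hypotheses of Theorem~\ref{th:main}(b) hold for the index $k$,
and put $G_k=D\sum_{j\le k}A^{(j)}$. On $\Omega$,
\begin{gather*}
\|\hw_k-w_k\|_2\le2G_kC_0\varpi\sqrt s/\kappa,\qquad
\|X(\widehat\cB_k-\cB_k)\|_F\le3\sqrt n\,G_kC_0\varpi\sqrt s/\kappa,\\
\|\widehat\cB_k-\cB_k\|_{1,2}\le(1+2\sqrt{2c})\,G_kC_0\varpi s/\kappa^2,
\end{gather*}
where $\|M\|_{1,2}^2=\sum_j(\sum_i|M_{ij}|)^2$. For $k=1$ the hypotheses
of part (a) suffice, with $D=8(1+c)/c_2$.
\end{Theorem}

The case $k=K$ bounds the error for $\cB$ itself. If $q=1$, then $K=1$,
we may take $c_2=1$, and $M_\varepsilon<\sigma$ gives $C_0=4\sigma$. We
thus obtain the scalar response bounds of their Theorem~3.4, with
probability at least $1-\sqrt e\,p^{-3}$.

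\section{Discussion}

We have reduced the oracle inequalities to one comparison with a vector
supported on $J$. The argument is deterministic once
$\max_j\|\varepsilon\T X_j\|_2$ has been bounded, so it applies to any
noise for which such a bound is available. The limitations of the
original theorem remain. It concerns global maximizers, and its tuning
parameters involve unknown quantities. The response dimension does not
appear explicitly, but $M_\varepsilon$ may grow with it. We have not
tried to optimize the constants in part (b).

\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix A: Proofs of theorems}

\subsection{Proof of Theorem \ref{th:main}}

We prove both parts together, in five steps.

\step{Step 1: Separate the signal from the noise.}

\begin{Lemma}\label{lem:noise}
The event $\Omega=\{\max_j\|\varepsilon\T X_j\|_2/n\le C_0\varpi\}$ has
probability at least
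$1-e^{M_\varepsilon^2/2\sigma^2}p^{1-C_0^2/4\sigma^2}$.
\end{Lemma}

We work on $\Omega$ from now on. Put $\nu_j=\mu_j/\mu_1$ and define the
linear maps
\[
m(x)=\frac{\cB\T Z\T Zx}{\sqrt{\mu_1}},\qquad
e(x)=\frac{\varepsilon\T Xx}{n\sqrt{\mu_1}},\qquad f=m+e .
\]
Then $x\T\widehat Bx=\mu_1\|f(x)\|_2^2$, and
\begin{equation}\label{eq:me}
\|m(x)\|_2^2=\sum_{j\le K}\nu_j(\gamma_j\T Zx)^2\le\|Zx\|_2^2,\qquad
\|e(x)\|_2\le\zeta\|x\|_1 .
\end{equation}
Fix $k$, drop the superscripts on $\tau$ and $\lambda$, and write
\[
a=\ha_k,\qquad d_j=\|\hg_j-\gamma_j\|_2,\qquad d=d_k,\qquad
r=r_k=\sum_{j<k}d_j .
\]
Let $g=c_2$ in part (a), where $k=1$, and $g=c_2/c_3$ in part (b). In
both cases $g\le\nu_k-\nu_{k+1}\le1$.

\step{Step 2: Choose the comparison vector.}

The $k-1$ homogeneous equations $\hg_j\T Zb=0$, $j<k$, have a solution
\[
b=\sum_{j\le k}t_j\alpha_j,\qquad \sum_{j\le k}t_j^2=1,\qquad t_k\ge0 .
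\]
This vector is feasible in \eqref{eq:problem} and supported on $J$.
Write $\ell=\|b\|_1$ and $h=a-b$. By \eqref{eq:re} and \eqref{eq:me},
we have $0<\ell\le R$ and $\nu_k\le\|m(b)\|_2^2\le1$.

For $j<k$, the unit vectors $Zb$ and $\hg_k$ are orthogonal to $\hg_j$.
Hence $|t_j|=|\gamma_j\T Zb|\le d_j$ and $|\gamma_j\T\hg_k|\le d_j$.
Since $\sum_{j\le k}|t_j|\ge1$, we also have $0\le1-t_k\le r$. The
triangle inequality gives $\|Zb-\gamma_k\|_2\le2r$ and
\begin{equation}\label{eq:close}
\|Zh\|_2\le d+2r,\qquad
\|b-\alpha_k\|_1\le2r\max_j\|\alpha_j\|_1 .
\end{equation}
Let $\theta=\gamma_k\T\hg_k\in[0,1]$, so that
$1-\theta^2\ge1-\theta=d^2/2$. By \eqref{eq:me},
\begin{equation}\label{eq:gap}
\|m(a)\|_2^2\le r^2+\nu_k\theta^2+\nu_{k+1}(1-\theta^2)
\le r^2+\|m(b)\|_2^2-gd^2/2 .
\end{equation}

\step{Step 3: Derive the basic inequality.}

Put $A=A^{(k)}\ell/\|\alpha_1\|_1$, so that $\tau=A\zeta/\ell$. In
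Steps 3 and 4 we assume
\begin{equation}\label{eq:large}
\min\{A,\hbar\}\ge80/(\delta_0g),
\end{equation}
which will be checked in Step 5. Define
\[
\rho=\frac{\|f(b)\|_2^2}{1+\tau\|b\|_\lambda^2},\qquad
L=\rho A,\qquad\text{so that}\qquad \rho\tau=L\zeta/\ell .
\]
Since $\|e(b)\|_2\le\zeta\ell\le\eta\le g/80$, we have
$g/4\le\|f(b)\|_2^2\le1.1$. Moreover
$\tau\|b\|_\lambda^2\le\tau\ell^2\le A\eta$. Therefore
\begin{equation}\label{eq:L}
L\ge\frac{g/4}{A^{-1}+\eta}\ge\frac{10}{\delta_0},\qquad
3L+2\le3.3A+2\le4A .
\end{equation}

As $a$ is optimal and $b$ is feasible,
\begin{equation}\label{eq:opt}
\|f(a)\|_2^2\ge\rho(1+\tau\|a\|_\lambda^2),\qquad
\|f(b)\|_2^2=\rho(1+\tau\|b\|_\lambda^2).
\end{equation}
Because $L\lambda\ge10$ and $\zeta\ell\le1$, the first relation gives
\[
\|f(a)\|_2^2\ge\frac{L\lambda}{\zeta\ell}\,(\zeta\|a\|_1)^2
\ge9\|e(a)\|_2^2 .
\]
Thus $\|f(a)\|_2\le1+\|f(a)\|_2/3$, that is, $\|f(a)\|_2\le3/2$. Next,
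expanding the squares shows that
\begin{align*}
\|f(a)\|_2^2-\|f(b)\|_2^2={}&\|m(a)\|_2^2-\|m(b)\|_2^2\\
&+2f(a)\T e(h)+2e(b)\T m(h)-\|e(h)\|_2^2 .
\end{align*}
Bound the left side below by \eqref{eq:opt}, and the right side above by
\eqref{eq:gap} and \eqref{eq:me}. We obtain
\begin{equation}\label{eq:basic}
\frac g2d^2+\frac{L\zeta}{\ell}\big(\|a\|_\lambda^2-\|b\|_\lambda^2\big)
\le r^2+3\zeta\|h\|_1+2\zeta\ell\|Zh\|_2 .
\end{equation}

\step{Step 4: Read off the three bounds.}

Suppose first that $\|a\|_1\ge\ell$. Since $\|h\|_1\le2\|a\|_1$ and
$\|Zh\|_2\le2$, the last two terms of \eqref{eq:basic} sum to at most
$10\zeta\|a\|_1\le(L\zeta/\ell)\delta_0\|a\|_1^2$. On the left,
$\|a\|_\lambda^2-\|b\|_\lambda^2\ge(c^{-1}+\delta_0)\|a\|_1^2-\ell^2$.
As $L\ge1$, it follows that
\begin{equation}\label{eq:one}
\|a\|_1^2\le c\,\ell\,(\ell+r^2/\zeta).
\end{equation}
This is trivially true when $\|a\|_1<\ell$ as well.

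The two error bounds use the convexity of the penalty. Let
$\Delta=\max\{\|h_J\|_1-c^{-1}\|h_{J^c}\|_1,\,0\}$.

\begin{Lemma}\label{lem:pen}
If $b$ is supported on $J$ and $c^{-1}+\delta_0\le\lambda\le1$, then for
every $h$,
\[
\|b+h\|_\lambda^2-\|b\|_\lambda^2\ge\|b\|_1\,(\delta_0\|h\|_1-3\Delta).
\]
\end{Lemma}

Insert this in \eqref{eq:basic} and use $L\delta_0\ge10$:
\begin{equation}\label{eq:master}
\frac g2d^2+7\zeta\|h\|_1\le r^2+2\eta\|Zh\|_2+3L\zeta\Delta .
\end{equation}
If $\Delta>0$, then \eqref{eq:re} applies to $h$ and gives
$\Delta\le R\|Zh\|_2$ and $\|h\|_1\le(1+c)R\|Zh\|_2$. If $\Delta=0$,
then \eqref{eq:master} gives $7\|h\|_1\le r^2/\zeta+2R\|Zh\|_2$. In both
cases $\zeta\Delta\le\eta\|Zh\|_2$ and, by \eqref{eq:close},
\begin{equation}\label{eq:two}
\|h\|_1\le(1+c)R(d+2r)+r^2/\zeta .
\end{equation}
Now \eqref{eq:master} and \eqref{eq:L} yield
$gd^2/2\le r^2+4A\eta(d+2r)$. With $v=2r/\sqrt g\ge2r$, this implies
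$d^2-v^2\le(8A\eta/g)(d+v)$. Hence
\begin{equation}\label{eq:three}
d\le8A\eta/g+2r/\sqrt g .
\end{equation}

\step{Step 5: Deduce parts (a) and (b).}

For $k=1$ we have $b=\alpha_1$, $r=0$ and $A=A^{(1)}$. With $g=c_2$,
\eqref{eq:large} is the hypothesis of part (a), and \eqref{eq:one},
\eqref{eq:two} and \eqref{eq:three} give its conclusions.

For part (b), note that $K\le1/g$, because the $K$ gaps
$\nu_j-\nu_{j+1}$ sum to one. Define
\[
H_1=0,\qquad H_{j+1}=\frac{3H_j}{\sqrt g}+\frac{16c_4A^U}{g},\qquad
H=H_{\lfloor1/g\rfloor+1},\qquad \hbar_0=H^2 .
\]
Then $H\ge H_j$ for $j\le K$, and
$H\ge H_2\ge\max\{16c_4/g,\,80/(\delta_0g)\}$.

Suppose that $r_k\le H_k\eta$, which is true for $k=1$, and that
$A^{(k)}\ge A^L$. Since $\eta\le H^{-2}$, we have $r\le1/H\le1/(4c_4)$,
and \eqref{eq:close} gives $\|b-\alpha_k\|_1\le\|\alpha_k\|_1/2$.
Consequently
\[
A^{(k)}/(2c_4)\le A\le2c_4A^{(k)} .
\]
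So \eqref{eq:large} holds, and \eqref{eq:three} gives
\begin{equation}\label{eq:rec}
d_k\le\big(16c_4A^{(k)}/g+2H_k/\sqrt g\big)\eta .
\end{equation}
If also $A^{(k)}\le A^U$, then $r_{k+1}=r_k+d_k\le H_{k+1}\eta$. By
induction, $r_k\le H\eta$ and \eqref{eq:large} hold for every $k$ that
meets the hypotheses of part (b).

For such $k$ we have $r^2/\zeta\le H^2\eta R\le R$, so \eqref{eq:one}
gives $\|\ha_k\|_1\le\sqrt{2c}\,R$. Since $A^{(k)}\ge1$, \eqref{eq:rec}
gives $d+2r\le5Hg^{-1/2}A^{(k)}\eta$. Finally, by \eqref{eq:close} and
\eqref{eq:two},
\[
\|\ha_k-\alpha_k\|_1\le\|h\|_1+2rR
\le(1+c)R(d+2r)+(H^2+2H)\eta R .
\]
Part (b) follows with $D=5(1+c)Hg^{-1/2}+H^2+2H$. \qed

\subsection{Proof of Theorem \ref{th:coef}}

The hypotheses for $k$ imply those for each $j\le k$. By
\eqref{eq:target},
$\hw_j-w_j=\sqrt{\mu_1}\,\{m(\ha_j-\alpha_j)+e(\ha_j)\}$. Using
\eqref{eq:me}, Theorem~\ref{th:main} and $DA^{(j)}\ge\sqrt{2c}$, we get
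\[
\|\hw_j-w_j\|_2\le\sqrt{\mu_1}\,(d_j+\zeta\|\ha_j\|_1)
\le2DA^{(j)}C_0\varpi R .
\]
For the other two bounds, sum the identity
\[
\ha_j\hw_j\T-\alpha_jw_j\T=\ha_j(\hw_j-w_j)\T+(\ha_j-\alpha_j)w_j\T
\]
over $j\le k$. Each term is bounded by the preceding inequality and
Theorem~\ref{th:main}, since $\|xy\T\|_{1,2}=\|x\|_1\|y\|_2$,
$\|Zxy\T\|_F=\|Zx\|_2\|y\|_2$, $\|Z\ha_j\|_2=1$ and
$\|w_j\|_2\le\sqrt{\mu_1}$. \qed

\section*{Appendix B: Proofs of technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Since $\|X_j\|_2^2=n$, the vector $\varepsilon\T X_j/\sqrt n$ is
distributed as $\varepsilon_1$. The Gaussian concentration inequality
\citep[Lemma~3.1]{LT} states that
\[
P(\|\varepsilon_1\|_2>t)\le\exp\{-(t-M_\varepsilon)^2/2\sigma^2\},
\qquad t>M_\varepsilon .
\]
Take $t=C_0\sqrt{\log p}\ge2M_\varepsilon$. As
$(t-M_\varepsilon)^2\ge t^2/2-M_\varepsilon^2$, the right side is at
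most $e^{M_\varepsilon^2/2\sigma^2}p^{-C_0^2/4\sigma^2}$. A union bound
over the $p$ columns finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pen}]
Write $\ell=\|b\|_1$, $x=\|h_J\|_1$ and $y=\|h_{J^c}\|_1$. Since $b$
vanishes outside $J$,
\begin{align*}
\|b+h\|_2^2-\|b\|_2^2&\ge2b\T h\ge-2\ell x,\\
\|b+h\|_1^2-\|b\|_1^2&\ge2\ell(\|b+h\|_1-\ell)\ge2\ell(y-x).
\end{align*}
Hence $\|b+h\|_\lambda^2-\|b\|_\lambda^2\ge2\ell(\lambda y-x)$. Finally,
$2\lambda\ge\delta_0+(2+\delta_0)/c$ and $\delta_0\le1$, so
\[
2(\lambda y-x)\ge\delta_0(x+y)-(2+\delta_0)(x-y/c)
\ge\delta_0\|h\|_1-3\Delta . \qedhere
\]
\end{proof}

\end{document}
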